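\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Sharp error thresholds for inexact JKO and proximal-gradient algorithms on log-concave targets with an exponential tail}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the errors in the inexact JKO and Wasserstein proximal-gradient algorithms can be when the objective is the entropy relative to $\pi\propto e^{-F}$. The potential $F$ is convex, has an $L$-Lipschitz gradient, and satisfies $\kappa:=\liminf_{|x|\to\infty}F(x)/|x|\in(0,\infty)$. The stepsizes are bounded and not summable, with supremum below $1/L$ for the proximal-gradient algorithm. For arbitrary tolerances $\epsilon_n$, we compute exactly the largest mass that the errors can send to infinity along a subsequence. For a constant stepsize $\tau$ and tolerances decreasing to zero, it follows that the worst asymptotic error in total variation is
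\[\min\Big\{1,\ \limsup_n \frac{\epsilon_n^2\log n}{2\kappa^2\tau^2}\Big\}.\]
In this last setting, convergence in $W_p$, $1\le p<2$, is guaranteed if and only if $\epsilon_n=o(n^{-p/2})$, and the rate $O(1/n)$ for the objective is guaranteed if and only if $\sum_n\epsilon_n<\infty$. The lower bounds hold for every such potential and every initial measure with finite second moment, for errors measured either in distance or in the energy of the subproblem.
\end{abstract}

\section{Introduction}

The JKO scheme \cite{JKO} and the Wasserstein proximal-gradient algorithm \cite{Wib,SKL} approximate a probability measure $\pi\propto e^{-F}$ on $\R^d$ by minimizing the free energy
\[\cG(\mu)=\int F\,d\mu+\Ent(\mu),\qquad \cG(\mu)-\inf\cG=\KL(\mu|\pi).\]
Their steps can rarely be computed exactly. Di Marino, Naldi and Villa \cite{DNV} studied both algorithms with stepsizes $\tau_n$ and an error $\epsilon_n$ at step $n$, for a class of convex functionals of which $\cG$ is the main example. Let $\sigma_n=\sum_{i<n}\tau_i$. They obtain the rate $O(1/\sigma_n)$ for the objective, and convergence in the weak topology $\tau_{w,2}$ of \cite{NS}, hence in $W_p$ for $p<2$. They assume $\sum_n\epsilon_n<\infty$, as in the Hilbertian theory \cite{Roc}, together with a weighted summability condition. For the proximal-gradient algorithm with constant stepsize, the latter reads $\sum_n n\epsilon_n<\infty$.

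Under strong convexity, bounded errors do not accumulate \cite{CLTX,GGK}. Without it, the JKO step is now known to be nonexpansive \cite{CCF}, which controls the effect of the errors only through their sum. This leaves open what happens to the free energy when the errors are not summable, and whether the exponent $p$ plays any role. We answer both questions for smooth convex potentials that grow linearly in some direction.

\subsection{The inexact algorithms}

We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $F:\R^d\to\R$ is convex, $\nabla F$ is $L$-Lipschitz, and $\int e^{-F}<\infty$.
\item[\textbf{(A2)}] $\tau_n>0$, $\sigma_n\to\infty$ and $\bar\tau:=\sup_n\tau_n<\infty$. For the proximal-gradient algorithm, $\bar\tau<1/L$.
\item[\textbf{(A3)}] $M:=\sup_n\tau_n/\tau_{n+1}<\infty$.
\end{itemize}
Under (A1), the asymptotic slope
\[\kappa:=\liminf_{|x|\to\infty}\frac{F(x)}{|x|}\]
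belongs to $(0,\infty]$. It is finite, for instance, when $F$ is Lipschitz. The model case is $F(x)=\kappa\sqrt{1+|x|^2}$.

To treat the two algorithms together, write $F=U+V$, where $(U,V)=(0,F)$ for JKO and $(U,V)=(F,0)$ for the proximal-gradient algorithm. Set $\cH(\nu)=\int V\,d\nu+\Ent(\nu)$ and
\[\Phi_\tau(\mu;\nu)=\cH(\nu)+\frac1{2\tau}W_2^2\big(\nu,(I-\tau\nabla U)_\#\mu\big),\qquad S_\tau(\mu)=\argmin_{\nu\in\cP_2(\R^d)}\Phi_\tau(\mu;\nu).\]
Given $\{\mu_n\}_n\subset\cP_2(\R^d)$, let $\bar\mu_n:=S_{\tau_n}(\mu_n)$. Following \cite{DNV}, the sequence has \emph{distance-type errors} with tolerances $\epsilon_n\ge0$ if
\begin{equation}\label{dist}
W_2(\mu_{n+1},\bar\mu_n)\le\epsilon_n\quad\text{for all }n,
\end{equation}
and \emph{variational-type errors} if
\begin{equation}\label{var}
\Phi_{\tau_n}(\mu_n;\mu_{n+1})\le\Phi_{\tau_n}(\mu_n;\bar\mu_n)+\frac{\epsilon_n^2}{2\tau_n}\quad\text{for all }n.
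\end{equation}
Fix one algorithm, one type of error and an arbitrary $\mu_0\in\cP_2(\R^d)$. We call the corresponding sequences \emph{admissible}. As in \cite{DNV}, the objective is evaluated at
\[\rho_n:=\bar\mu_n\ \text{ under \eqref{dist}},\qquad \rho_n:=\mu_{n+1}\ \text{ under \eqref{var}}.\]
In both cases $W_2(\mu_{n+1},\rho_n)\le\epsilon_n$. We write $e_n:=\epsilon_n/\tau_n$ for the error per unit time, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\subsection{Loss of mass}

We measure the failure of tightness by
\[\ell(\{\mu_n\}):=\lim_{R\to\infty}\limsup_{n\to\infty}\mu_n(|x|>R)\in[0,1].\]
Its worst value is governed by a quantity that depends only on the stepsizes and the tolerances. For $k<N$ and $R>0$, let
\begin{equation}\label{cap}
\Lambda_{k,N}(R):=\min\bigg\{\sum_{i=k}^{N-1}\frac{\epsilon_i^2}{w_i}\ :\ w_i\ge0,\ \ \sum_{i=j}^{N-1}w_i\le(R+\sigma_N-\sigma_j)^2\ \text{ for }k\le j<N\bigg\},
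\end{equation}
where $0/0=0$ and $t/0=\infty$ for $t>0$. This is nonincreasing in $R$, and we set
\[\Lambda:=\lim_{R\to\infty}\limsup_{N\to\infty}\Lambda_{0,N}(R)\in[0,\infty].\]

\begin{theorem}[Exact loss of mass]\label{thm:mass}
Assume (A1), (A2) and $\kappa<\infty$, and let $\{\epsilon_n\}_n\subset[0,\infty)$ be arbitrary.
\begin{enumerate}
\item The maximum of $\ell(\{\mu_n\})$ over all admissible sequences is attained and equals $\min\{1,\Lambda/\kappa^2\}$.
\item If $\{e_n\}_n$ is nonincreasing, then $\Lambda=\frac12\limsup_n e_n^2\log\sigma_n$.
\item If (A3) holds and $e_n\to0$, then every admissible sequence satisfies
\[\limsup_n\TV(\rho_n,\pi)=\ell(\{\mu_n\}).\]
\end{enumerate}
\end{theorem}

For example, let $\tau_n=\tau$ and $\epsilon_n=a/\sqrt{\log(n+2)}$. Then the worst value of $\limsup_n\TV(\rho_n,\pi)$ is exactly $\min\{1,a^2/(2\kappa^2\tau^2)\}$, in every dimension. Thus errors that tend to zero can make the iterates almost singular with respect to $\pi$ infinitely often.

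The logarithm has the following explanation. Far from the origin, mass returns at speed $\kappa$ in the slowest direction. An error of size $\epsilon$ in $W_2$ can push a mass of order $\epsilon^2$ against this drift. To be far away at a deadline $N$, a group of particles only has to be pushed between the times $N-2t$ and $N-t$, for some $t$. A different group can be used for each dyadic value of $t$, and there are about $\log N$ such values.

\subsection{Thresholds for convergence}

The stronger modes of convergence have their own thresholds.

\begin{theorem}[Sharp tolerances]\label{thm:thresholds}
Assume (A1)--(A3) and $\kappa<\infty$. Let $\{e_n\}_n$ be nonincreasing, and let $p\in[1,2)$. Each property on the left holds for all admissible sequences if and only if the condition on its right is satisfied.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
1. & $\rho_n\to\pi$ narrowly & $e_n=o\big((\log\sigma_n)^{-1/2}\big)$\\
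2. & $\TV(\rho_n,\pi)\to0$ & $e_n=o\big((\log\sigma_n)^{-1/2}\big)$\\
3. & $\cG(\rho_n)\to\inf\cG$ & $e_n=o(\sigma_n^{-1/2})$\\
4. & $W_p(\rho_n,\pi)\to0$ & $e_n=o(\sigma_n^{-p/2})$\\
5. & $\rho_n\to\pi$ in $\tau_{w,2}$ & $\sum_n\epsilon_n<\infty$\\
6. & $\cG(\rho_n)-\inf\cG=O(1/\sigma_n)$ \qquad & $\sum_n\epsilon_n<\infty$
\end{tabular}
\end{center}
The conditions remain sufficient when $\kappa=\infty$.
\end{theorem}

Points 5 and 6 show that the summability assumed in \cite{DNV} cannot be weakened for the two main conclusions of that paper, even for a fixed free energy. Points 1--4 show exactly how much it can be weakened for the other conclusions. For instance, the proximal-gradient algorithm with constant stepsize and $\epsilon_n=(n+1)^{-\alpha}$ is covered by the last-iterate results of \cite{DNV} when $\alpha>2$. For the potentials considered here, the rate $O(1/n)$ is guaranteed exactly when $\alpha>1$. Convergence in $W_p$ is guaranteed exactly when $\alpha>p/2$, and convergence in total variation exactly when $\alpha>0$.

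\subsection{Contributions and structure of the paper}

The contributions are the following.
\begin{itemize}
\item We represent both algorithms, in law, as Langevin iterations driven by martingale increments. This allows us to follow individual particles although $S_\tau$ is nonlinear.
\item We bound the loss of mass using the minimizer in \eqref{cap}, and we construct errors that attain the bound using its Lagrange multipliers.
\item We obtain necessary and sufficient conditions for each mode of convergence in Theorem~\ref{thm:thresholds}. To our knowledge, these thresholds were not known for either algorithm.
\end{itemize}

Several ingredients come from earlier work. Pemantle and Rosenthal \cite{PR} timed rare excursions against a common deadline to obtain unbounded moments for sequences with negative drift. Here that mechanism moves a macroscopic mass, and we determine its exact efficiency. The comparison principle for JKO steps is known from \cite{JKT,LS}; we include a proof for our setting. The energy estimate follows \cite{DNV}. The transfer of our examples to variational-type errors rests on an inequality from \cite{CCF}. Negative results for Langevin dynamics with a drift error in $L^2(\pi)$ appear in \cite{CCSW}. That is a different model, since \eqref{dist} measures the error under the current iterate.

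Section~\ref{sec:prel} collects the properties of one step. Theorem~\ref{thm:mass} is proved in Section~\ref{sec:mass}, and Theorem~\ref{thm:thresholds} in Section~\ref{sec:thr}.

\section{Preliminaries}\label{sec:prel}

From now on (A1) and (A2) hold, and $\tau\in(0,\bar\tau]$. After a translation and the addition of a constant, we may assume $\min F=F(0)=0$. We identify absolutely continuous measures with their densities, and we use Pinsker's inequality in the form $2\TV^2\le\KL$.

Convergence in $W_p$ is equivalent to narrow convergence with uniformly integrable $p$-th moments \cite[Proposition 7.1.5]{AGS}. Convergence of a sequence in $\tau_{w,2}$ is equivalent to narrow convergence with bounded second moments \cite[Corollary 3.6]{NS}.

The functional $\cH$ is lower semicontinuous, has dense domain, and is convex along generalized geodesics with arbitrary base. We use the following known consequences.

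\begin{theorem}\label{thm:known}
The map $S_\tau$ is well defined and single-valued on $\cP_2(\R^d)$. For all $\mu,\mu',\nu\in\cP_2(\R^d)$,
\begin{align}
W_2^2(\nu,S_\tau\mu)&\le2\tau\big(\Phi_\tau(\mu;\nu)-\Phi_\tau(\mu;S_\tau\mu)\big),\label{growth}\\
2\tau\big(\cG(S_\tau\mu)-\cG(\nu)\big)&\le W_2^2(\mu,\nu)-W_2^2(S_\tau\mu,\nu),\label{evi}\\
2\tau\big(\Phi_\tau(\mu;S_\tau\mu')-\Phi_\tau(\mu;S_\tau\mu)\big)&\le W_2^2(\mu,\mu').\label{ccf}
\end{align}
\end{theorem}

Well-posedness and \eqref{growth} follow from \cite[Theorem 4.1.2 and Lemma 9.2.7]{AGS}. Inequality \eqref{evi} is contained in \cite[Theorem 2.13 and Lemma 4.2]{DNV}. For a proximal step, \eqref{ccf} is established in the last step of the proof of \cite[Theorem 3.7]{CCF}. It extends to $S_\tau$ because $I-\tau\nabla U$ is $1$-Lipschitz. We use \eqref{ccf} only in part (ii) of the next lemma.

\begin{lemma}[The two types of error]\label{lem:types}\leavevmode
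\begin{itemize}
\item[(i)] Condition \eqref{var} implies \eqref{dist}. For $n\ge1$ it also implies
\[\TV^2(\mu_{n+1},\bar\mu_n)\le\frac{\epsilon_n^2}{2\tau_n},\qquad \cG(\mu_{n+1})\le\cG(\bar\mu_{n-1})+\frac{\epsilon_{n-1}^2+\epsilon_n^2}{2\tau_n}.\]
\item[(ii)] Suppose that $\{\mu'_n\}_n$ satisfies \eqref{dist} with the shifted tolerances $\{\epsilon_{n+1}\}_n$. Then $\mu_0:=\mu_0'$ and $\mu_{n+1}:=S_{\tau_n}(\mu'_n)$ define a sequence satisfying \eqref{var} with tolerances $\{\epsilon_n\}_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim is \eqref{growth}. Let $m=(\mu_{n+1}+\bar\mu_n)/2$. Then
\[\Ent(\mu_{n+1})+\Ent(\bar\mu_n)-2\Ent(m)=\KL(\mu_{n+1}|m)+\KL(\bar\mu_n|m)\ge\TV^2(\mu_{n+1},\bar\mu_n).\]
The other terms of $\Phi_{\tau_n}(\mu_n;\cdot)$ are convex under mixtures. Since $\Phi_{\tau_n}(\mu_n;m)\ge\Phi_{\tau_n}(\mu_n;\bar\mu_n)$, the bound on $\TV$ follows from \eqref{var}.

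Next, the quantity
\[\frac{|y-x+\tau\nabla U(x)|^2}{2\tau}+U(x)-\frac\tau2|\nabla U(x)|^2=U(x)+\langle\nabla U(x),y-x\rangle+\frac{|y-x|^2}{2\tau}\]
lies between $U(y)$ and $U(y)+|y-x|^2/(2\tau)$. Minimizing its integral over the couplings of $\mu$ and $\nu$ gives
\[\cG(\nu)\le\Phi_\tau(\mu;\nu)+\int\Big(U-\frac\tau2|\nabla U|^2\Big)d\mu\le\cG(\nu)+\frac{W_2^2(\mu,\nu)}{2\tau}.\]
Take $\mu=\mu_n$. Use the left inequality with $\nu=\mu_{n+1}$, then \eqref{var} and the minimality of $\bar\mu_n$, and then the right inequality with $\nu=\bar\mu_{n-1}$.

(ii) We have $W_2(\mu_n,\mu_n')\le\epsilon_n$ for every $n$, so this is \eqref{ccf}.
\end{proof}

The next estimate is the argument of \cite[Theorem 3.3]{DNV}, applied on a finite window.

\begin{lemma}[Energy estimate]\label{lem:energy}
If $\mu_k,\dots,\mu_n$ satisfy \eqref{dist}, then
\[W_2(\bar\mu_n,\pi)\le b_n:=W_2(\mu_k,\pi)+\sum_{i=k}^{n-1}\epsilon_i\]
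and
\[2(\sigma_{n+1}-\sigma_k)\KL(\bar\mu_n|\pi)\le b_n^2+\sum_{i=k+1}^n(\sigma_i-\sigma_k)\frac{\epsilon_{i-1}^2}{\tau_i}.\]
\end{lemma}

\begin{proof}
Let $f_i=\KL(\bar\mu_i|\pi)$, $r_i=W_2(\mu_i,\pi)$ and $s_i=W_2(\bar\mu_i,\pi)$. By \eqref{evi}, $0\le2\tau_if_i\le r_i^2-s_i^2$. Since $r_{i+1}\le s_i+\epsilon_i$, we get $s_i\le r_i\le b_i$ and $r_{i+1}^2-s_i^2\le b_{i+1}^2-b_i^2$. Hence $2\sum_{j=k}^n\tau_jf_j\le b_n^2$.

Taking $\nu=\bar\mu_{i-1}$ in \eqref{evi} gives $f_i\le f_{i-1}+\epsilon_{i-1}^2/(2\tau_i)$. Thus $f_n\le f_j+\sum_{i=j+1}^n\epsilon_{i-1}^2/(2\tau_i)$. Multiply by $2\tau_j$ and sum over $k\le j\le n$.
\end{proof}

We need the classical optimality condition of \cite{JKO} on the whole space, for inputs that may be singular.

\begin{lemma}\label{lem:form}
Let $\mu\in\cP_2(\R^d)$, $\eta=(I-\tau\nabla U)_\#\mu$ and $\rho=S_\tau\mu$. Then $\rho\in W^{1,1}(\R^d)$, and there is a convex function $\psi:\R^d\to\R$ such that
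\[(\nabla\psi)_\#\rho=\eta,\qquad\rho(y)=\exp\Big(\frac{\psi(y)-|y|^2/2}{\tau}-V(y)\Big).\]
\end{lemma}

\begin{proof}
The measure $\rho$ is absolutely continuous. Let $\psi$ be a Brenier potential from $\rho$ to $\eta$, let $\Omega$ be the interior of its domain, and put $u=(\psi-|\cdot|^2/2)/\tau-V$. Then $\rho=0$ almost everywhere outside $\Omega$. For $v\in C_c^\infty(\R^d;\R^d)$, the function
\[s\mapsto\cH\big((I+sv)_\#\rho\big)+\frac1{2\tau}\int|y+sv(y)-\nabla\psi(y)|^2\,d\rho(y)\]
is minimal at $s=0$. Differentiating gives $\nabla\rho=\rho\nabla u$ in the sense of distributions on $\R^d$. Since $\nabla u\in L^2(\rho)$, we have $\rho\in W^{1,1}(\R^d)$.

On the connected set $\Omega$, the function $u$ is locally Lipschitz and $\nabla(\rho e^{-u})=0$. After adding a constant to $\psi$, we get $\rho=e^u\mathbf 1_\Omega$. The function $\psi$ has an affine minorant, so on any ball $B$ we have $e^u\ge c_B>0$. Therefore $c_B\mathbf 1_\Omega=\min\{\rho,c_B\}$ belongs to $W^{1,1}(B)$. This forces $\mathbf 1_\Omega$ to be almost everywhere constant on $B$. Hence $\Omega=\R^d$.
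\end{proof}

\begin{lemma}[Comparison principle, cf.\ \cite{JKT,LS}]\label{lem:comp}
Let $\mu,\mu'\in\cP_2(\R^d)$ and $a\in(0,1]$. If $\mu\ge a\mu'$, then $S_\tau\mu\ge aS_\tau\mu'$.
\end{lemma}

\begin{proof}
Take $\eta,\rho,\psi$ and $\eta',\rho',\psi'$ from Lemma~\ref{lem:form}, and note that $\eta\ge a\eta'$. Put $\varphi=\psi'+\tau\log a$ and
\[O=\{\varphi>\psi\}=\{a\rho'>\rho\},\qquad O^*=\{\psi^*>\varphi^*\},\]
where $\psi^*$ and $\varphi^*$ are the convex conjugates. If $y\in O$ and $x=\nabla\varphi(y)$, then
\[\varphi^*(x)=\langle x,y\rangle-\varphi(y)<\langle x,y\rangle-\psi(y)\le\psi^*(x),\]
so $x\in O^*$. If $x=\nabla\psi(y)\in O^*$, then $\langle x,y\rangle-\psi(y)>\varphi^*(x)\ge\langle x,y\rangle-\varphi(y)$, so $y\in O$. Consequently
\[a\rho'(O)\le a\eta'(O^*)\le\eta(O^*)\le\rho(O),\]
which shows that $O$ is negligible.
\end{proof}

Finally, let $D_\tau=(I+\tau\nabla F)^{-1}$ for JKO and $D_\tau=I-\tau\nabla F$ for the proximal-gradient algorithm.

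\begin{lemma}\label{lem:drift}
The following bounds hold uniformly in $x\in\R^d$ and $\tau\in(0,\bar\tau]$.
\begin{itemize}
\item[(i)] $\lambda|x|\le|D_\tau x|\le|x|$ for some $\lambda\in(0,1]$.
\item[(ii)] For each $c\in(0,\kappa)$ there is $r>0$ such that $|D_\tau x|\le\max\{|x|-c\tau,r\}$.
\item[(iii)] If $\kappa<\infty$, there is a unit vector $\theta$ such that $\langle D_\tau x,\theta\rangle\ge\langle x,\theta\rangle-\kappa\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The map $D_\tau$ is $1$-Lipschitz and fixes the origin. The lower bound follows from $|\nabla F(x)|\le L|x|$ and (A2).

(ii) Choose $r$ such that $F(z)\ge c|z|$ for $|z|\ge r$. Suppose that $y=D_\tau x$ satisfies $|y|>r$, so that also $|x|>r$. For JKO,
\[|x||y|\ge\langle y+\tau\nabla F(y),y\rangle\ge|y|^2+\tau F(y)\ge|y|^2+c\tau|y|.\]
For the gradient step, the standard inequality $\langle\nabla F(x),x\rangle\ge F(x)+|\nabla F(x)|^2/(2L)$ gives $|y|^2\le|x|^2-2c\tau|x|$. In both cases $|y|\le|x|-c\tau$.

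(iii) Take $|z_i|\to\infty$ with $F(z_i)/|z_i|\to\kappa$ and $z_i/|z_i|\to\theta$. Divide $\langle\nabla F(z),z_i-z\rangle\le F(z_i)-F(z)$ by $|z_i|$ and pass to the limit. This gives $\langle\nabla F(z),\theta\rangle\le\kappa$ for every $z$. Now use $D_\tau x=x-\tau\nabla F(z)$, where $z=x$ or $z=D_\tau x$.
\end{proof}

\section{Loss of mass}\label{sec:mass}

\subsection{A martingale representation}

Set $K=2d(1+\bar\tau L)$.

\begin{lemma}\label{lem:mart}
Let $X$ have law $\mu\in\cP_2(\R^d)$ and be measurable with respect to a $\sigma$-algebra $\cF$. On an extension of the probability space there is a random vector $\xi$ such that $\E[\xi\,|\,\cF]=0$, $\E|\xi|^2\le K\tau$, and
\[(I+\tau\nabla V)^{-1}\big(X-\tau\nabla U(X)+\xi\big)\quad\text{has law }S_\tau\mu.\]
\end{lemma}

\begin{proof}
Take $\eta,\rho,\psi$ from Lemma~\ref{lem:form} and let $P=I+\tau\nabla V$, so that $\nabla\psi=P+\tau\nabla\log\rho$. We first show that $P_\#\rho$ dominates $\eta$ in the convex order. The computation is of the flow-interchange type \cite{MMS}.

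Let $\chi$ be smooth, convex and Lipschitz. Let $\psi_s$ be a mollification of $\psi$, and let $\omega\ge0$ be a smooth cutoff function. Then
\[\int\langle\nabla\chi(\nabla\psi_s),\nabla(\omega\rho)\rangle\,dy=-\int\operatorname{tr}\big(D^2\chi(\nabla\psi_s)\,D^2\psi_s\big)\,\omega\rho\,dy\le0,\]
because both matrices are positive semidefinite. Since $\nabla\chi$ is bounded and $\rho\in W^{1,1}$, we can remove the mollification and the cutoff. We obtain $\int\langle\nabla\chi(\nabla\psi),\nabla\rho\rangle\,dy\le0$. By convexity,
\[\int\chi\,d\eta=\int\chi(\nabla\psi)\,d\rho\le\int\chi(P)\,d\rho+\tau\int\langle\nabla\chi(\nabla\psi),\nabla\rho\rangle\,dy\le\int\chi(P)\,d\rho.\]
By approximation, the inequality between the outer terms holds for every convex $\chi:\R^d\to\R$.

By Strassen's theorem \cite{Str}, there is a Markov kernel $Q$ that sends $\eta$ to $P_\#\rho$ and such that $Q(z,\cdot)$ has mean $z$ for $\eta$-almost every $z$. Put $Z=X-\tau\nabla U(X)$ and, conditionally on $\cF$, sample $Z+\xi$ from $Q(Z,\cdot)$. It remains to bound the variance:
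\[\E|\xi|^2=\int\big(|P|^2-|\nabla\psi|^2\big)\,d\rho\le-2\tau\int\langle P,\nabla\rho\rangle\,dy=2\tau\int\operatorname{div}P\,d\rho\le K\tau.\]
The integration by parts is valid because $P$ is Lipschitz and $P,\nabla\log\rho\in L^2(\rho)$.
\end{proof}

A \emph{realization} starting at index $k$ is a process $X_n$, with laws $\mu_n\in\cP_2(\R^d)$ and adapted to a filtration $\{\cF_n\}_{n\ge k}$, such that
\begin{equation}\label{real}
Y_n=(I+\tau_n\nabla V)^{-1}\big(X_n-\tau_n\nabla U(X_n)+\xi_n\big),\qquad X_{n+1}=Y_n+\Delta_n.
\end{equation}
Here $\xi_n$ and $\Delta_n$ are $\cF_{n+1}$-measurable, and $\xi_n$ is given by Lemma~\ref{lem:mart} for $X_n$, $\cF_n$ and $\tau_n$. In particular, $Y_n$ has law $\bar\mu_n$.

Every sequence satisfying \eqref{dist} has a realization with $\E|\Delta_n|^2\le\epsilon_n^2$: sample $X_{n+1}$ given $Y_n$ from an optimal plan. Conversely, we may prescribe $\cF_k$-measurable vectors $\Delta_n$ with $\E|\Delta_n|^2\le\epsilon_n^2$ in advance. Then \eqref{real} recursively defines a continuation of $\mu_k$ that satisfies \eqref{dist}.

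By Lemma~\ref{lem:drift}(i), $\lambda|X_n|-|\xi_n|\le|Y_n|\le|X_n|+|\xi_n|$. Since $\E|\xi_n|^2\le K\bar\tau$, it follows that
\begin{equation}\label{same}
\ell(\{\bar\mu_n\})=\ell(\{\mu_n\}).
\end{equation}
If $\kappa<\infty$, Lemma~\ref{lem:drift}(iii) gives
\begin{equation}\label{speed}
\langle Y_n,\theta\rangle\ge\langle X_n+\xi_n,\theta\rangle-\kappa\tau_n.
\end{equation}

The next lemma shows that the noise is negligible on the scale of the time left before a deadline. It needs no bound on the conditional variances of the $\xi_n$.

\begin{lemma}\label{lem:path}
Let $c\in(0,\kappa)$ and $\delta>0$. There is a constant $C$, depending only on $F,\bar\tau,c,\delta$, with the following property. Consider a realization starting at $k$, let $N>k$ and $R>0$, and put $T_n=R+\sigma_N-\sigma_n$. Outside an event of probability at most $C/R+\mu_k(|x|>T_k/C)$, we have, for all $k\le n\le N$,
\begin{align}
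|X_n|&\le\delta T_n+\max_{k\le j\le n}\Big\{\sum_{i=j}^{n-1}|\Delta_i|-c(\sigma_n-\sigma_j)\Big\},\label{path1}\\
\Big|\sum_{i=n}^{N-1}\xi_i\Big|&\le\delta T_n.\label{path2}
\end{align}
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\delta/4]$ with $c':=c+4\gamma<\kappa$, and take $r$ from Lemma~\ref{lem:drift}(ii) for $c'$. By enlarging $C$, we may assume $\gamma R\ge2(r+c'\bar\tau)$. Define
\[Z_n=X_n-\tau_n\nabla U(X_n),\qquad a_n=\max\{|Z_n|,\gamma T_n\},\qquad \zeta_n=\frac{\langle Z_n,\xi_n\rangle}{a_n}+\frac{|\xi_n|^2}{2\gamma T_n}.\]
Then
\[a_n+\zeta_n\ge\frac{a_n^2+|Z_n+\xi_n|^2}{2a_n}\ge\max\{|Z_n+\xi_n|,\ r+c'\bar\tau\}.\]
For JKO we have $Z_n=X_n$, and Lemma~\ref{lem:drift}(ii) gives $|Y_n|\le a_n+\zeta_n-c'\tau_n$. For the proximal-gradient algorithm we have $|Y_n|\le a_n+\zeta_n$, and the same lemma gives $a_n\le\max\{|X_n|,2\gamma T_n\}-c'\tau_n$. In both cases
\begin{equation}\label{rec}
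|X_{n+1}|\le\max\{|X_n|,2\gamma T_n\}-c'\tau_n+\zeta_n+|\Delta_n|.
\end{equation}

Let $m_i$ be martingale differences with $\E|m_i|^2\le K\tau_i$, and let $\beta>0$ and $t\ge R$. The indices $n\in[k,N)$ with $T_n\le2t$ form a final segment whose stepsizes sum to at most $2t$. On this segment every tail sum is a difference of two partial sums. By Kolmogorov's inequality, some tail sum exceeds $\beta t$ in norm with probability at most $8K/(\beta^2t)$. Summing over $t=R,2R,4R,\dots$, we get
\[\PP\Big(\Big|\sum_{i=n}^{N-1}m_i\Big|>\beta T_n\text{ for some }n\Big)\le\frac{16K}{\beta^2R}.\]
We apply this to $m_i=\xi_i$ with $\beta=\delta$, and to $m_i=\langle Z_i,\xi_i\rangle/a_i$ with $\beta=\gamma/2$. Moreover,
\[\sum_{i=n}^{N-1}\frac{|\xi_i|^2}{2\gamma T_i}\le\frac{T_n}{2\gamma}\,\Sigma,\qquad\text{where }\ \Sigma:=\sum_{i=k}^{N-1}\frac{|\xi_i|^2}{T_i^2}.\]
Since $\tau_i/T_i^2\le1/T_{i+1}-1/T_i$, we have $\E\Sigma\le K/R$, and so $\PP(\Sigma>\gamma^2)\le K/(\gamma^2R)$.

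Thus, outside an event of the stated probability, we have \eqref{path2}, the bound $|X_k|\le2\gamma T_k$, and $|\sum_{i=n}^{N-1}\zeta_i|\le\gamma T_n$ for all $n$. Given $n$, let $j\le n$ be the last index with $|X_j|\le2\gamma T_j$. Summing \eqref{rec} from $j$ to $n-1$ yields
\[|X_n|\le4\gamma T_j-c'(\sigma_n-\sigma_j)+\sum_{i=j}^{n-1}|\Delta_i|.\]
Since $T_j=T_n+\sigma_n-\sigma_j$, this implies \eqref{path1}.
\end{proof}

\subsection{Matching bounds at a fixed deadline}

We keep the notation $T_n=R+\sigma_N-\sigma_n$. In the next two lemmas, $C$ does not depend on $k$, $N$, $R$, the tolerances or the measures.

\begin{lemma}[Upper bound]\label{lem:upper}
For each $c\in(0,\kappa)$ there is $C$ such that every sequence satisfying \eqref{dist} obeys
\[\mu_N\big(|x|>(c+1)R\big)\le\frac{\Lambda_{0,N}(R)}{c^2}+\frac CR+\mu_0\big(|x|>T_0/C\big).\]
\end{lemma}

\begin{proof}
Take a realization with $\E|\Delta_i|^2\le\epsilon_i^2$, and let $w$ be optimal in \eqref{cap} for $k=0$. We omit from the sums the indices with $\epsilon_i=0$, for which $\Delta_i=0$ almost surely. Apply Lemma~\ref{lem:path} with $\delta=1$. If \eqref{path1} holds and $|X_N|>(c+1)R$, then for some $j<N$,
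\[c^2T_j^2<\Big(\sum_{i=j}^{N-1}|\Delta_i|\Big)^2\le\Big(\sum_{i=j}^{N-1}w_i\Big)\sum_{i=j}^{N-1}\frac{|\Delta_i|^2}{w_i}\le T_j^2\sum_{i=0}^{N-1}\frac{|\Delta_i|^2}{w_i}.\]
The last sum has expectation at most $\Lambda_{0,N}(R)$. Markov's inequality concludes the proof.
\end{proof}

\begin{lemma}[Extremal errors]\label{lem:lower}
Let $\kappa<b<\infty$. There is $C$ such that, for all $k<N$ and $R>0$, every $\mu_k\in\cP_2(\R^d)$ has a continuation $\mu_{k+1},\dots,\mu_N$ satisfying \eqref{dist} and
\[\mu_N\big(|x|\ge\kappa R\big)\ge\min\Big\{1,\frac{\Lambda_{k,N}(R)}{b^2}\Big\}-\frac CR-\mu_k\big(|x|>T_k/C\big).\]
\end{lemma}

\begin{proof}
Let $\mathcal I=\{i\in[k,N):\epsilon_i>0\}$, which we may assume nonempty. In \eqref{cap} we can set $w_i=0$ outside $\mathcal I$. The constraints with $j\notin\mathcal I$ are then redundant. A minimizer has $w_i>0$ on $\mathcal I$, and the constraints are linear. Hence there are multipliers $m_j\ge0$, $j\in\mathcal I$, such that
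\[\frac{\epsilon_i^2}{w_i^2}=\sum_{j\in\mathcal I,\,j\le i}m_j\quad(i\in\mathcal I),\qquad\quad \sum_{i=j}^{N-1}w_i=T_j^2\quad\text{whenever }m_j>0.\]
Multiplying the first identity by $w_i$ and summing gives $\sum_jm_jT_j^2=\Lambda_{k,N}(R)$.

We give each particle a launch index $\mathsf j\in\mathcal I\cup\{\infty\}$, which is $\cF_k$-measurable and independent of $X_k$, with
\[\PP(\mathsf j=j)=\frac{m_jT_j^2}{\max\{b^2,\Lambda_{k,N}(R)\}}\qquad(j\in\mathcal I).\]
Thus $\PP(\mathsf j<\infty)=\min\{1,\Lambda_{k,N}(R)/b^2\}$. Prescribe the errors
\[\Delta_i=\frac{b\,w_i}{T_{\mathsf j}}\,\theta\quad\text{if }\mathsf j\le i,\qquad\Delta_i=0\quad\text{otherwise}.\]
Then $\E|\Delta_i|^2\le w_i^2\sum_{j\le i}m_j=\epsilon_i^2$, so \eqref{real} defines a continuation satisfying \eqref{dist}.

Apply Lemma~\ref{lem:path} with $c=\kappa/2$ and $\delta=(b-\kappa)/2$. Suppose that its conclusions hold and that $\mathsf j=j$, where $m_j>0$. No error acts on this particle between $k$ and $j$, so \eqref{path1} gives $|X_j|\le\delta T_j$. The subsequent errors add up to $bT_j\theta$. By \eqref{speed} and \eqref{path2},
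\[\langle X_N,\theta\rangle\ge-\delta T_j-\delta T_j-\kappa(\sigma_N-\sigma_j)+bT_j=\kappa R.\qedhere\]
\end{proof}

\subsection{Asymptotic behavior}

\begin{lemma}\label{lem:cap}
The value of $\limsup_N\Lambda_{k,N}(R)$ does not depend on $k$. Replacing $\{\epsilon_n\}_n$ by $\{\epsilon_{n+1}\}_n$ does not change $\Lambda$. If $\{e_n\}_n$ is nonincreasing, then $\Lambda=\frac12\limsup_ne_n^2\log\sigma_n$.
\end{lemma}

\begin{proof}
Let $k\ge1$ and $s\in(0,1)$. Multiply a minimizer for $\Lambda_{k,N}(R)$ by $1-s$, and extend it by $w_i=sT_k^2/k$ for $i<k$. The result is feasible for $\Lambda_{0,N}(R)$, so
\[\Lambda_{k,N}(R)\le\Lambda_{0,N}(R)\le\frac{\Lambda_{k,N}(R)}{1-s}+\frac{k}{sT_k^2}\sum_{i<k}\epsilon_i^2.\]
The first claim follows on letting $N\to\infty$ and then $s\to0$.

Let $\Lambda'_{0,N}$ correspond to the shifted tolerances. The numbers $\sigma_{N+1}-\sigma_{j+1}$ and $\sigma_N-\sigma_j$ differ by at most $\bar\tau$. Hence, for $R>\bar\tau$,
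\[\Lambda_{1,N+1}(R+\bar\tau)\le\Lambda'_{0,N}(R)\le\Lambda_{1,N+1}(R-\bar\tau).\]
This proves the second claim.

For the third, put $\alpha=\limsup_ne_n^2\log\sigma_n$, $g_i=1/(T_i+T_{i+1})$ and $q_i=\tau_ig_i$. Since $T_i-T_{i+1}=\tau_i$ and $T_{i+1}\ge R$,
\begin{equation}\label{q}
\frac{R}{2(R+\bar\tau)}\log\frac{T_i}{T_{i+1}}\le q_i\le\frac12\log\frac{T_i}{T_{i+1}}.
\end{equation}
We claim that
\begin{equation}\label{sandwich}
e_N^2\Big(\sum_{i<N}q_i-\frac14\Big)\le\Lambda_{0,N}(R)\le\sum_{i<N}e_i^2q_i.
\end{equation}
The upper bound comes from the choice $w_i=T_i^2-T_{i+1}^2$. For the lower bound, let $w$ be feasible. The sequence $g_i$ is increasing, so summation by parts gives
\[\sum_{i<N}g_i^2w_i\le\sum_{i<N}g_i^2(T_i^2-T_{i+1}^2)+g_{N-1}^2R^2\le\sum_{i<N}q_i+\frac14.\]
It remains to sum the inequalities $\epsilon_i^2/w_i\ge e_N^2(2q_i-g_i^2w_i)$.

By \eqref{q} and \eqref{sandwich}, $\limsup_N\Lambda_{0,N}(R)\ge\alpha R/(2R+2\bar\tau)$. Hence $\Lambda\ge\alpha/2$. For the converse we may assume $\alpha<\infty$, so that $e_n\to0$. In the right-hand side of \eqref{sandwich}, the indices with $\sigma_i<\sigma_N/2$ contribute at most $2\sigma_N^{-1}\sum_{i<N}\tau_ie_i^2$, which tends to zero. For the other indices, $e_i^2\le(\alpha+o(1))/\log\sigma_N$. By \eqref{q}, they contribute at most $\alpha/2+o(1)$.
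\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Point 2 is contained in Lemma~\ref{lem:cap}.

\emph{Point 1.} Every admissible sequence satisfies \eqref{dist}. Letting $N\to\infty$ and then $R\to\infty$ in Lemma~\ref{lem:upper}, we obtain
\begin{equation}\label{ellupper}
\ell(\{\mu_n\})\le\Lambda/c^2\qquad\text{for every }c\in(0,\kappa).
\end{equation}
Hence $\ell(\{\mu_n\})\le\min\{1,\Lambda/\kappa^2\}$.

We construct a sequence with distance-type errors that attains this bound, in stages $l=1,2,\dots$. Suppose that it has been defined up to index $k$. Let $b_l=\kappa+1/l$, let $C_l$ be the corresponding constant in Lemma~\ref{lem:lower}, and put $R_l=l(1+C_l)$. By Lemma~\ref{lem:cap}, $\limsup_N\Lambda_{k,N}(R_l)\ge\Lambda$. We can therefore choose $N_l>k$ for which Lemma~\ref{lem:lower} provides a continuation with
\[\mu_{N_l}\big(|x|\ge\kappa R_l\big)\ge\min\{1,\Lambda/b_l^2\}-3/l.\]
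The next stage starts at $N_l$. Since $R_l\to\infty$, the resulting sequence has $\ell\ge\min\{1,\Lambda/\kappa^2\}$.

For variational-type errors, perform this construction with the tolerances $\{\epsilon_{n+1}\}_n$, which have the same $\Lambda$. Then apply Lemma~\ref{lem:types}(ii) and \eqref{same}.

\emph{Point 3.} By Lemma~\ref{lem:types}(i), it suffices to treat $\rho_n=\bar\mu_n$. Write $\ell=\ell(\{\mu_n\})$. Since $\TV(\bar\mu_n,\pi)\ge\bar\mu_n(|x|>R)-\pi(|x|>R)$, identity \eqref{same} gives $\limsup_n\TV(\bar\mu_n,\pi)\ge\ell$.

For the converse, we may assume $\ell<1$. Let $0<a<1-\ell$, and choose $R$ such that $\mu_k(|x|\le R)\ge a$ for all large $k$. Fix $T>0$. For large $n$, let $k=k(n)$ be the last index with $\sigma_n-\sigma_k\ge T$. Then $k\to\infty$ and $\sigma_n-\sigma_k\le T+\bar\tau$. Let $\nu_k$ be $\mu_k$ conditioned on $\{|x|\le R\}$, so that $a\nu_k\le\mu_k$.

We follow this part of the mass up to time $n$. Suppose that $a\nu_i\le\mu_i$. By Lemma~\ref{lem:comp}, $\bar\nu_i:=S_{\tau_i}\nu_i$ has a density $h\le1/a$ with respect to $\bar\mu_i$. Let $\gamma$ be an optimal plan between $\bar\mu_i$ and $\mu_{i+1}$, and let $\nu_{i+1}$ be the second marginal of $h(y)\,\gamma(dy,dx)$. Then
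\[a\nu_{i+1}\le\mu_{i+1},\qquad W_2(\nu_{i+1},\bar\nu_i)\le\epsilon_i/\sqrt a.\]
So $\nu_k,\dots,\nu_n$ is itself an inexact orbit. Because $e_i\to0$ and (A3) holds,
\[\sum_{i=k}^{n-1}\epsilon_i\le(T+\bar\tau)\sup_{i\ge k}e_i\to0,\qquad\sum_{i=k+1}^n\frac{\epsilon_{i-1}^2}{\tau_i}\le M(T+\bar\tau)\sup_{i\ge k}e_i^2\to0.\]
Lemma~\ref{lem:energy} therefore gives $\limsup_n\KL(\bar\nu_n|\pi)\le(R+W_2(\delta_0,\pi))^2/(2T)$. Since $a\bar\nu_n\le\bar\mu_n$, Pinsker's inequality yields
\[\limsup_n\TV(\bar\mu_n,\pi)\le1-a+\frac{R+W_2(\delta_0,\pi)}{2\sqrt T}.\]
Let $T\to\infty$ and then $a\to1-\ell$.
\end{proof}

\begin{remark}\label{rem:inf}
The proofs of \eqref{ellupper} and of points 2 and 3 do not use $\kappa<\infty$. When $\kappa=\infty$, they show in particular that $\Lambda<\infty$ is sufficient for tightness.
\end{remark}

\begin{remark}[Time of breakdown]
Let $\kappa<\infty$, and consider distance-type errors with $\tau_n=\tau$ and a fixed tolerance $\epsilon$. Fix $m>0$, put $N=\lceil\exp(2m\kappa^2\tau^2/\epsilon^2)\rceil$, and let $R$ be any fixed multiple of $1/\epsilon$. By \eqref{q} and \eqref{sandwich}, $\Lambda_{0,N}(R)\to m\kappa^2$ as $\epsilon\to0$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} then show that the supremum of $\mu_N(|x|>1/\epsilon)$ over admissible sequences tends to $\min\{1,m\}$.
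\end{remark}

\section{Thresholds for convergence}\label{sec:thr}

Fix $\beta\in(0,\kappa)$, so that $e^{\beta|x|}\pi$ has finite moments of every order. To obstruct convergence of the moments or of the objective, it is enough to push a single small group of particles.

\begin{lemma}\label{lem:push}
Let $\kappa<\infty$ and $\mu_k\in\cP_2(\R^d)$. For $N>k$, put $E=\sum_{i=k}^{N-1}\epsilon_i$ and $s=E/4+\kappa\sigma_{N+1}$. For every sufficiently large $N$ there is a continuation satisfying \eqref{dist} such that, for all $p\in[1,2]$,
\[\int(|x|-s)_+^p\,d\bar\mu_N\ge\frac{E^2s^{p-2}}{16},\qquad\KL(\bar\mu_N|\pi)\ge\frac{\beta E^2}{16s}-e^{-\beta s}\int e^{\beta|x|}\,d\pi.\]
\end{lemma}

\begin{proof}
We may assume $E>0$. Let $A\in\cF_k$ be an event of probability $E^2/(16s^2)$ that is independent of $X_k$. Prescribe $\Delta_i=(4s\epsilon_i/E)\mathbf 1_A\,\theta$ for $k\le i<N$. Then $\E|\Delta_i|^2=\epsilon_i^2$. By \eqref{speed} and the martingale property,
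\[\E\big[\langle Y_N,\theta\rangle\,\big|\,A\big]\ge\E\langle X_k,\theta\rangle+4s-\kappa\sigma_{N+1}\ge2s,\]
provided that $\kappa\sigma_{N+1}\ge\E|X_k|$. Jensen's inequality gives $\E(|Y_N|-s)_+^p\ge\PP(A)s^p$, which is the first bound.

For the second, use the inequality $\int f\,d\bar\mu_N\le\KL(\bar\mu_N|\pi)+\log\int e^f\,d\pi$ with $f(x)=\beta(|x|-s)_+$, and note that $e^{f(x)}\le1+e^{\beta(|x|-s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
\emph{Points 1 and 2.} If $e_n^2\log\sigma_n\to0$, then $\Lambda=0$. Hence $\TV(\rho_n,\pi)\to0$ by Theorem~\ref{thm:mass} and Remark~\ref{rem:inf}. Otherwise $\Lambda>0$. When $\kappa<\infty$, Theorem~\ref{thm:mass} and \eqref{same} then give an admissible sequence for which $\{\rho_n\}_n$ is not tight.

\emph{Sufficiency in points 3--6.} Let $E_n=1+\sum_{i<n}\epsilon_i$, and let $C$ denote constants independent of $n$. Monotonicity gives $\sigma_ie_{i-1}\le E_i$. By (A3), $\sigma_i\epsilon_{i-1}^2/\tau_i\le ME_i\epsilon_{i-1}$. Lemma~\ref{lem:energy} with $k=0$ now gives $\KL(\bar\mu_n|\pi)\le CE_n^2/\sigma_{n+1}$. For variational-type errors, the additional term in Lemma~\ref{lem:types}(i) is at most $Ce_{n-1}^2\le CE_n^2/\sigma_n^2$. Thus, for both types of error and $n\ge1$,
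\begin{equation}\label{rates}
\KL(\rho_n|\pi)\le C\frac{E_n^2}{\sigma_n},\qquad\int|x|^2\,d\rho_n\le CE_n^2.
\end{equation}
The second bound comes from the distance estimate in Lemma~\ref{lem:energy} and the boundedness of $\{\epsilon_n\}_n$. If $\sum_n\epsilon_n<\infty$, then \eqref{rates} gives points 5 and 6.

Suppose that $e_n=o(\sigma_n^{-p/2})$. Since $\sigma_{n+1}/\sigma_n\to1$, comparison with $\int_0^{\sigma_n}t^{-p/2}\,dt$ gives $E_n=o(\sigma_n^{1-p/2})$. In particular $\KL(\rho_n|\pi)\to0$, and the case $p=1$ is point 3.

For point 4, let $h_n=d\rho_n/d\pi$ and $O_n=\{x:\log h_n(x)>1+\beta|x|\}$. Since $h\log h-h+1\ge0$,
\[\beta\int_{O_n}|x|\,d\rho_n\le\int(h_n\log h_n-h_n+1)\,d\pi=\KL(\rho_n|\pi).\]
By H\"older's inequality and \eqref{rates},
\[\int_{O_n}|x|^p\,d\rho_n\le\Big(\int_{O_n}|x|\,d\rho_n\Big)^{2-p}\Big(\int|x|^2\,d\rho_n\Big)^{p-1}\le C\frac{E_n^2}{\sigma_n^{2-p}}\to0.\]
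Outside $O_n$ we have $\rho_n\le e^{1+\beta|x|}\pi$. Therefore the $p$-th moments are uniformly integrable, and $W_p(\rho_n,\pi)\to0$.

\emph{Necessity in points 3--6.} We concatenate infinitely many continuations from Lemma~\ref{lem:push}, each starting at the final index of the previous one. For distance-type errors we use the tolerances $\{\epsilon_n\}_n$. For variational-type errors we use $\{\epsilon_{n+1}\}_n$ and then apply Lemma~\ref{lem:types}(ii). In both cases the measures $\bar\mu_N$ in Lemma~\ref{lem:push} become the measures $\rho_N$ of an admissible sequence. Moreover, $E\ge e_N(\sigma_N-\sigma_{k+1})$ in a stage running from $k$ to $N$.

Suppose that $e_n$ is not $o(\sigma_n^{-p/2})$. Then there is $\alpha>0$ such that $e_N\ge2\alpha\sigma_N^{-p/2}$ for infinitely many $N$. At each stage we can therefore choose an arbitrarily large $N$ with $E\ge\alpha\sigma_N^{1-p/2}$. The quantity
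\[E^2s^{p-2}=E^2\big(E/4+\kappa\sigma_{N+1}\big)^{p-2}\]
is increasing in $E$. At $E=\alpha\sigma_N^{1-p/2}$, it tends to $\alpha^2\kappa^{p-2}$ as $N\to\infty$. Hence we can arrange that, along the final indices of the stages, $s\to\infty$ and
\[\int_{\{|x|>s\}}|x|^p\,d\rho_N\ge\frac{E^2s^{p-2}}{16}\ge\frac{\alpha^2\kappa^{p-2}}{32}.\]
This excludes convergence in $W_p$. For $p=1$, the second bound in Lemma~\ref{lem:push} also excludes $\KL(\rho_n|\pi)\to0$.

Finally, suppose that $\sum_n\epsilon_n=\infty$. For fixed $k$ and $N\to\infty$, we have
\[E\to\infty,\qquad\sigma_NE^2/s\to\infty,\qquad\sigma_Ne^{-\beta s}\to0.\]
By Lemma~\ref{lem:push} with $p=2$, the $l$-th stage can be ended at an index $N$ where $\int|x|^2\,d\rho_N\ge l$ and $\sigma_N\KL(\rho_N|\pi)\ge l$. This excludes the properties in points 5 and 6.
\end{proof}

\section*{Conclusions}

For smooth log-concave targets with finite asymptotic slope, and stepsizes satisfying (A2), the worst loss of mass of both inexact algorithms is $\min\{1,\Lambda/\kappa^2\}$. Under (A3) and for nonincreasing $\epsilon_n/\tau_n$, the admissible errors per unit time are $o((\log\sigma_n)^{-1/2})$ for total variation and $o(\sigma_n^{-p/2})$ for $W_p$. Summability is exactly what the topology $\tau_{w,2}$ and the rate $O(1/\sigma_n)$ require. The variational-type criterion is more restrictive at each step, but it has the same thresholds.

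These are worst-case results: the errors we construct concentrate on a small part of the mass, and a particular solver may behave better. For superlinear potentials our conditions remain sufficient, but we do not claim that they are necessary. Their sharp form between linear and quadratic growth remains open.

\end{document}
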